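\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{\sc A complexity dichotomy for optimal\\ allocation in combat models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
A force of size $R$ is to be divided among $n$ battlefields so as to
maximize enemy losses, with loss functions taken from a prescribed
convex family. Slav\'ik and \v{S}v\'igler proved that this problem is
NP-hard for strictly convex families with normalized endpoints, and
solved it in $O(n^2R)$ operations. We replace the normalization by a
mild regularity condition and determine where the hardness ends. The
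complexity is governed by a single quantity $\kappa$, the width of the
family: the problem can be solved in $O(n^2\min\{R,n^2\kappa\})$
operations, and it encodes Subset Sum with numbers whose total is of
order $\sqrt\kappa$. Consequently, every convex family given by a formula
in arithmetic operations and real powers is either NP-hard or solvable
in $O(n^4)$ operations. For normalized families, we give a randomized
algorithm whose running time is nearly linear in $n+R$. For convex
power-law combat models with the same effectiveness on all
battlefields, the problem is NP-hard if both effective exponents
exceed one, and is solved by sorting otherwise.
\end{abstract}

\section{Introduction}

For which combat models is it difficult to find the best allocation of
a force? Once a model and its parameters are fixed, a battlefield is
described by its saturation threshold $s$, the number of units needed
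to eliminate the enemy there. The model then supplies a function
$\ell_s$, where $\ell_s(x)$ is the enemy loss caused by $x\le s$ units.
The input consists only of $n$ thresholds and the size $R$ of the
force, so each family $\{\ell_s\}$ defines its own computational
problem.

Slav\'ik and \v{S}v\'igler~\cite[Theorems~3.3 and~3.4]{SS} showed that
this problem is NP-hard whenever the functions are strictly convex,
strictly increasing, and normalized by $\ell_s(0)=0$ and $\ell_s(s)=s$.
They also gave an exact algorithm with $O(n^2R)$ operations for convex
losses. The normalization is restrictive. To meet it in an asymmetric
model, they let the effectiveness of the troops vary from one
battlefield to another.

We allow the endpoint value $G(s)=\ell_s(s)$ to be any function whose
second differences eventually keep their sign and change by a bounded
factor between $s$ and $2s$. We require neither strict convexity nor
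strict monotonicity. To each family we attach a width $\kappa(s)$,
obtained by comparing the slope of $G$ with the slopes of $\ell_s$ near
its endpoints. We prove an upper bound and a hardness result in terms
of this same quantity. Together they give our main result,
Theorem~\ref{thm:main}. Polylogarithmic width makes the problem
polynomially solvable, and width at least $2^{(\log s)^\varepsilon}$
makes it NP-hard. Under the Exponential Time Hypothesis, both growth
rates are sharp. The families covered by the hardness theorem
of~\cite{SS} have the largest possible width, $\lceil s/2\rceil$.

For families definable in a polynomially bounded o-minimal structure,
semialgebraic families among them, regularity is automatic and
intermediate widths do not occur. This gives an unconditional
dichotomy, Theorem~\ref{thm:dichotomy}: the problem is solvable in
$O(n^4)$ operations if the width is bounded, and is NP-hard if it is
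not. For $\ell_s(x)=s^\theta\varphi(x/s)$, the hard case is exactly
$\varphi'(0+)<\theta<\varphi'(1-)$. Finally, on the normalized families
of~\cite{SS}, we use randomization to lower the operation count from
$O(n^2R)$ to nearly linear in $n+R$.

Section~\ref{sec:setting} defines the width.
Section~\ref{sec:regular} contains a structure theorem, the reduction
from Subset Sum, and the exact algorithm.
Section~\ref{sec:classification} derives the classification, and
Section~\ref{sec:applications} treats particular combat models.

Let us place these results in the literature. The combat models go
back to Lanchester~\cite{Lanchester} and Deitchman~\cite{Deitchman};
see~\cite{SS} for a survey. The optimization problem is the continuous
knapsack problem with separable convex utilities. Levi, Perakis, and
Romero~\cite{LPR} proved its NP-hardness using quadratic utilities, and
Goldberg, Poss, and Marmor~\cite{GPM} using utilities with two linear
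pieces. The formulation with a prescribed family is due to~\cite{SS}.
As in these papers, our reduction makes a partially saturated
battlefield costly. We combine this with the standard device of adding
a large constant to all numbers in order to fix the cardinality of a
solution.

Malaguti, Monaci, Paronuzzi, and Pferschy~\cite{MMPP} give dynamic
programs and an approximation scheme for knapsack problems with
penalized fractional items. Dynamic programming for separable
objectives can be accelerated by structured convolution~\cite{GSM} and
matrix searching~\cite{KK}, but the resulting bounds remain at least of
order $nR$. Pawlewicz's multiple-choice knapsack
algorithm~\cite{Pawlewicz} gives $O(nw+w^4)$ operations, where $w$ is
the largest threshold. Like the 0-1 knapsack algorithms of
Bringmann~\cite{Bringmann} and Jin~\cite{Jin}, it searches near a
greedy solution. Our exact algorithm follows this general idea. Its
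greedy rule, however, orders the items by size, and the search radius
depends on $n$ and $\kappa$ instead of $w$. The algorithm for
normalized families builds on generating function methods of Jin and
Wu~\cite{JW} and of Kakimura and Terai~\cite{KT}. We know of no earlier
classification of prescribed families by complexity.

\section{Prescribed families and their width}\label{sec:setting}

\subsection{Setting and computational model}

A \emph{family} is a fixed sequence of continuous, convex,
nondecreasing functions $\ell_s\colon[0,s]\to\mathbb R$,
$s\in\mathbb N$, with $\ell_s(0)=0$. We write
\[
 G(s)=\ell_s(s)
\]
for the enemy force on a battlefield with threshold $s$. The family is
\emph{normalized} if $G(s)=s$ for all $s$. An instance consists of
positive integers $R,s_1,\dots,s_n$, written in binary, with
$R<\sum_i s_i$. The task is to find an integral optimal solution of
\begin{equation}\label{eq:P}
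 \max\left\{\sum_{i=1}^n\ell_{s_i}(x_i):
 0\le x_i\le s_i,\quad \sum_{i=1}^n x_i=R\right\}.\tag{$P$}
\end{equation}
By monotonicity, the constraint $\sum_ix_i\le R$ used in~\cite{SS}
gives the same maximum.

Battlefield $i$ is \emph{empty} if $x_i=0$, \emph{saturated} if
$x_i=s_i$, and \emph{partially saturated} otherwise. The convex
objective attains its maximum at a vertex of the feasible polytope. A
vertex has at most one partially saturated battlefield, and is
therefore integral; see~\cite[Section~3]{SS}.

As in~\cite{SS}, we charge one operation for an evaluation of a loss
function, an arithmetic step, or a comparison. Call a family
\emph{effective} if its values at integers are rational and computable
in polynomial time. For such families, our operation counts bound the
running time up to a polynomial in the input length. The hardness
results do not require effectiveness. Logarithms are to base two.

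\subsection{Width and regularity}

For $0<K\le s$, the mean losses caused by the first and the last $K$
units are
\[
 \alpha_K(s)=\frac{\ell_s(K)}{K},\qquad
 \beta_K(s)=\frac{G(s)-\ell_s(s-K)}{K}.
\]
By convexity, $\alpha_K(s)$ is nondecreasing and $\beta_K(s)$ is
nonincreasing in $K$, and
\begin{equation}\label{eq:density}
 \alpha_K(s)\le G(s)/s\le\beta_K(s).
\end{equation}
For $K<s$, both inequalities are strict unless $\ell_s$ is linear.

Put $G[s,t]=(G(t)-G(s))/(t-s)$. Let $\sigma_K^-(s)$ be the smaller and
$\sigma_K^+(s)$ the larger of $G[s-K,s]$ and $G[s,s+K]$. The
\emph{width} $\kappa(s)$ is the least positive integer $K$ such that
either $2K\ge s$ or the condition
\begin{equation}\label{eq:width}
 \alpha_K(s)<\sigma_K^-(s)\quad\text{and}\quad
 \sigma_K^+(s)<\beta_K(s)
\end{equation}
fails. Informally, \eqref{eq:width} says that a surplus or shortage of
$K$ units is handled better by saturating a battlefield of a different
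size than by leaving a battlefield partially saturated.

Let $D(s)=G(s+1)-G(s)$ and $\gamma(s)=|D(s+1)-D(s)|$. A family is
\emph{regular} if there are positive integers $N_0$ and $C$ such that
\begin{itemize}
\item[(R1)] $D$ is monotone on the integers $s\ge N_0$, that is, $G$ is
convex or concave there;
\item[(R2)] $\gamma(t)\le C\gamma(s)$ whenever $s,t\ge N_0$ and
$s/2\le t\le2s$.
\end{itemize}
These conditions concern only the endpoint values. They hold if $G$ is
eventually affine, or if $G$ has a smooth extension with
$G''(s)\sim cs^r$, $c\ne0$. Constants in $O$-estimates may depend on
the family.

\subsection{Examples}

\begin{example}\label{ex:normalized}
A normalized family is regular and has $\sigma_K^\pm(s)=1$.
By~\eqref{eq:density}, its width is $\kappa(s)=1$ if $\ell_s$ is
linear, and $\kappa(s)=\lceil s/2\rceil$ otherwise.
\end{example}

\begin{example}\label{ex:any}
All intermediate growth rates occur. Let
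$f\colon\mathbb N\to\mathbb N$ satisfy $f(s)\le s/3$ for $s\ge3$, and set
\[
 \ell_s(x)=\max\{0,\;s^2-(2s+f(s))(s-x)\}.
\]
Then $G(s)=s^2$, so the family is regular. For $s\ge3$ and $K\le f(s)$,
we have $\alpha_K(s)=0$, $\beta_K(s)=2s+f(s)$, and
$\sigma_K^\pm(s)=2s\pm K$. Hence $\kappa(s)=f(s)$ for $s\ge3$.
\end{example}

\section{Regular families: structure, hardness, and exact solution}
\label{sec:regular}

We show that small width keeps an optimal allocation close to a greedy
one, whereas large width allows us to encode Subset Sum. The first
fact then leads to an algorithm.

\subsection{Optimal allocations and the greedy rule}\label{sec:structure}

This subsection uses (R1), but neither (R2) nor monotonicity of the
loss functions. We are therefore free to pass to the
\emph{reflected} functions
\[
 \widetilde\ell_s(y)=\ell_s(s-y)-G(s),
\]
which are convex and vanish at zero. The substitution $y_i=s_i-x_i$
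turns \eqref{eq:P} into the corresponding problem with force
$\sum_is_i-R$. Since $\widetilde G=-G$,
$\widetilde\alpha_K=-\beta_K$, and $\widetilde\beta_K=-\alpha_K$,
reflection preserves (R1) and the width.

The difference $G(s+1)/(s+1)-G(s)/s$ has the sign of
$h(s)=sD(s)-G(s)$, and
\[
 h(s+1)-h(s)=(s+1)(D(s+1)-D(s)).
\]
Thus $h$ is eventually monotone, and hence so is $G(s)/s$. After
reflecting and enlarging $N_0$ if necessary, we assume in this
subsection that
\begin{equation}\label{eq:orientation}
 G(s)/s\text{ is nondecreasing for }s\ge N_0.
\end{equation}

Fix an instance with $s_1\ge\dots\ge s_n$, and put
\[
 K=\max\{N_0,\kappa(s_1),\dots,\kappa(s_n)\}.
\]
Call a battlefield \emph{large} if its threshold exceeds $2K$, and
\emph{small} otherwise.

\begin{lemma}\label{lem:side}
If $s$ is the threshold of a large battlefield, then
$\beta_K(s)\le\sigma_K^+(s)$.
\end{lemma}

\begin{proof}
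Let $k=\kappa(s)$. Since $2k<s$, condition~\eqref{eq:width} fails at
$k$. Since $s-K\ge N_0$, assumption~\eqref{eq:orientation} gives
$\sigma_k^-(s)\ge G(s)/s$. If the first inequality of~\eqref{eq:width}
fails, then $\alpha_k(s)\ge G(s)/s$. In this case $\ell_s$ is linear,
and $\beta_k(s)=G(s)/s\le\sigma_k^+(s)$. Hence the second inequality
fails in any case. When $k$ grows to $K$, the value $\beta_k(s)$ does
not increase, and $\sigma_k^+(s)$ does not decrease by (R1).
\end{proof}

The next lemma says that an optimal allocation need not pass over an
affordable battlefield in favor of one that is smaller by $K$ or more.

\begin{lemma}\label{lem:exchange}
There exist an optimal vertex $x$, an index $j$ with $x_j<s_j$ and
$x_i\in\{0,s_i\}$ for $i\ne j$, and numbers $\xi\in\{0,x_j\}$ and
$b\in\{R,R-s_j\}$ with the following properties. Let $q_1<\dots<q_m$
be the saturated large battlefields, and let
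\[
 \rho_k=\xi+\sum_{l=k+1}^m s_{q_l},\qquad 0\le k\le m.
\]
Then $|\rho_0-b|\le2nK$, and for $1\le k\le m$ no empty battlefield
$u\ne j$ satisfies
\begin{equation}\label{eq:skip}
 s_{q_k}+K\le s_u\le\rho_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
To break ties, consider the functions $\ell_s(x)+\varepsilon sx$. There
are finitely many vertices. Hence, for small $\varepsilon>0$, an
optimal vertex $x$ of the perturbed problem is also optimal for the
original one. Let $j$ be its partially saturated battlefield, or any
empty battlefield if none is partially saturated.

If $x_j\le s_j-K$, set $\xi=x_j$ and $b=R$. Otherwise, set $\xi=0$ and
$b=R-s_j$. The saturated small battlefields hold at most $2nK$ units,
so $-2nK\le\rho_0-b\le K$ in both cases. Suppose that \eqref{eq:skip}
holds, and write
\[
 s=s_{q_k},\qquad t=s_u,\qquad d=t-s.
\]
Then $K\le d\le\rho_k$. We shall improve the perturbed objective, which
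is a contradiction.

\emph{Case 1: $G$ is concave from $N_0$ on.} For the original
functions, Lemma~\ref{lem:side} gives
\[
 \beta_d(t)\le\beta_K(t)\le G[t-K,t]\le G[s,t].
\]
Hence $\ell_t(s)=G(t)-d\beta_d(t)\ge G(s)$. Moving all $s$ units from
$q_k$ to $u$ increases the perturbed objective by at least
$\varepsilon ds>0$.

\emph{Case 2: $G$ is convex from $N_0$ on.} In this case all notation
refers to the perturbed functions. The perturbation keeps $G$ convex.
It adds $\varepsilon r$ to $\beta_K(r)$ and $\varepsilon(2r+K)$ to
$G[r,r+K]$. Put $\tau=G[s,s+K]$. By Lemma~\ref{lem:side}, every large
battlefield with threshold $r\le s$ satisfies
\[
 \beta_K(r)<G[r,r+K]\le\tau.
\]
Emptying $q_k$ and saturating $u$ gains $G(t)-G(s)\ge d\tau$ and
requires $d$ further units. It suffices to withdraw these units
elsewhere at a cost below $d\tau$.

Withdrawing $y\in[K,r]$ units from a saturated large battlefield with
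threshold $r\le s$ costs $y\beta_y(r)\le y\beta_K(r)<y\tau$. If
$\xi>0$, then $K$ units can be moved from $q_k$ to $j$, so optimality
of $x$ gives
\[
 \ell_{s_j}(x_j+K)-\ell_{s_j}(x_j)\le K\beta_K(s)<K\tau.
\]
By convexity, withdrawing any $y\in(0,\xi]$ units from $j$ then also
costs less than $y\tau$.

Let $W=\rho_k-\xi$ and $d'=\min\{d,W\}$. Either $d'=0$ or
$K\le d'\le W$. By taking at least $K$ units from each of
$q_{k+1},\dots,q_{k+l}$, we can obtain any total in
\[
 [\,lK,\;s_{q_{k+1}}+\dots+s_{q_{k+l}}\,].
\]
If $W>0$, these intervals cover $[K,W]$, because the thresholds exceed
$2K$. We withdraw $d'$ units in this way and the remaining
$d-d'\le\xi$ units from $j$. The total cost is less than $d\tau$.
\end{proof}

For $j\in\{1,\dots,n\}$ and $b\in\{R,R-s_j\}$, consider the following
greedy rule. Scan the large battlefields other than $j$ in order of
their indices. Accept a battlefield if its threshold, together with
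those accepted earlier, sums to at most $b-3nK$. Let
$p_1<p_2<\cdots$ be the accepted indices, and put
$g_k=s_{p_1}+\dots+s_{p_k}$, with $g_0=0$.

Let $Z_j$ consist of the integers within distance $4nK$ of one of the
numbers $b,g_0,g_1,\dots$, for either choice of $b$. This set is a
union of $O(n)$ intervals and has $O(n^2K)$ elements.

\begin{theorem}\label{thm:structure}
There exist an optimal vertex $x$ and an index $j$ such that
$x_i\in\{0,s_i\}$ for $i\ne j$ and
\[
 \sum_{l\le i,\ l\ne j}x_l\in Z_j,\qquad i=0,\dots,n.
\]
\end{theorem}

\begin{proof}
Take $x,j,b$ from Lemma~\ref{lem:exchange}, run the greedy rule for $j$
and $b$, and put $z_k=s_{q_1}+\dots+s_{q_k}=\rho_0-\rho_k$. We claim
that if $1\le k\le m$ and $z_k\le b-4nK$, then $p_k$ exists and
\begin{equation}\label{eq:track}
 p_k\le q_k,\qquad s_{q_k}\le s_{p_k}<s_{q_k}+K.
\end{equation}
We use induction on $k$, with $p_0=q_0=0$. The earlier cases give
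$0\le g_{k-1}-z_{k-1}\le nK$. Thus
\[
 g_{k-1}+s_{q_k}\le z_k+nK\le b-3nK,
\]
and $q_k>q_{k-1}\ge p_{k-1}$. It follows that $p_k$ exists and
$p_k\le q_k$, whence $s_{q_k}\le s_{p_k}$. If $p_k=q_k$, we are done.

Suppose that $p_k<q_k$. If some $l\le k$ has $p_l<q_l$ and battlefield
$p_l$ is saturated, then $p_l=q_{l'}$ for some $l'<l$. This index again
satisfies $p_{l'}<q_{l'}$, and the induction hypothesis gives
$s_{p_l}\le s_{p_{l'}}<s_{p_l}+K$. Starting at $l=k$ and repeating this
step fewer than $k$ times, we reach an empty battlefield $u\ne j$ with
\[
 s_{p_k}\le s_u\le s_{p_k}+nK.
\]
Moreover,
\[
 s_u\le g_k-g_{k-1}+nK\le b-2nK-z_{k-1}
 \le\rho_0-z_{k-1}=\rho_{k-1}.
\]
Lemma~\ref{lem:exchange} now gives $s_u<s_{q_k}+K$, which
proves~\eqref{eq:track}.

Since $z_k\le\rho_0\le b+2nK$, every $z_k$ lies in $[g_k-nK,g_k]$ or in
$(b-4nK,b+2nK]$. The small battlefields come last. Each sum in the
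statement therefore exceeds some $z_k$ by a number in $[0,2nK]$, and
belongs to $Z_j$.
\end{proof}

\subsection{NP-hardness}

Consider a Subset Sum instance with positive integers $a_1,\dots,a_k$,
total $U=\sum_ia_i$, and integer target $0<T<U$. Put
$a_{k+1}=\dots=a_{2k}=0$, and write $a(I)=\sum_{i\in I}a_i$. The
instance is solvable exactly when $a(I)=T$ for some $k$-element set
$I\subseteq\{1,\dots,2k\}$. For a positive integer $M$, define an
instance of~\eqref{eq:P} by
\begin{equation}\label{eq:instance}
 n=2k,\qquad s_i=M+a_i,\qquad R=kM+T.
\end{equation}
When $G$ is not affine, different solutions of the Subset Sum instance
give different losses. Large width ensures that the cost of a partially
saturated battlefield exceeds this variation.

\begin{theorem}\label{thm:reduction}
Let the family be regular, let $K=4C^2U^2+1$, and let $M\ge2N_0$ be
such that $\kappa(s)>K$ for $M\le s\le M+U$. Set
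\[
 V=kG(M)+TD(M),\qquad e=\tfrac12CU^2\gamma(M).
\]
If the Subset Sum instance is solvable, then the maximum
for~\eqref{eq:instance} is at least $V-e$, and no optimal allocation
has a partially saturated battlefield. Otherwise, the maximum is less
than $V-e$, and every feasible allocation has such a battlefield.
\end{theorem}

\begin{proof}
Write $\lambda=D(M)$ and $\gamma=\gamma(M)$. Since $\kappa(M)>K$, we
have $M>2K>2U$. By (R1) and (R2), all integers $t,t'\in[M/2,2M]$ satisfy
\begin{equation}\label{eq:curvature}
 \frac\gamma C|t-t'|\le|D(t)-D(t')|\le C\gamma|t-t'|.
\end{equation}
The upper bound gives $|G(s_i)-G(M)-\lambda a_i|\le C\gamma a_i^2/2$.
Therefore
\begin{equation}\label{eq:affine}
 \Bigl|\sum_{i\in I}G(s_i)-kG(M)-\lambda a(I)\Bigr|\le e
 \qquad\text{whenever }|I|=k.
\end{equation}

Let $M\le s\le M+U$. The slopes $G[s-K,s]$ and $G[s,s+K]$ are the means
of $D$ over $s-K,\dots,s-1$ and over $s,\dots,s+K-1$. They lie on
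opposite sides of $D(s)$, and by~\eqref{eq:curvature} each differs from
$D(s)$ by at least $(K-1)\gamma/(2C)=4e$. Also,
$|D(s)-\lambda|\le C\gamma U\le2e$. Since \eqref{eq:width} holds at
$K$, we obtain $\alpha_K(s)<\lambda-2e$ and $\beta_K(s)>\lambda+2e$.
Consequently,
\begin{equation}\label{eq:penalty}
 \ell_s(y)<\lambda y-2e,\qquad
 \ell_s(s-y)<G(s)-\lambda y-2e,\qquad 1\le y\le U.
\end{equation}

Consider a vertex with saturated set $I$ and partially saturated
battlefield $j$. From
\[
 |I|M+a(I)+x_j=kM+T,\qquad 0<x_j<M+a_j,
\]
and $M>2U$, we get $|I|\in\{k-1,k\}$. If $|I|=k$, then
$x_j=T-a(I)\in[1,U]$, and we combine \eqref{eq:affine} with the first
inequality in~\eqref{eq:penalty}. If $|I|=k-1$, then
$s_j-x_j=a(I\cup\{j\})-T\in[1,U]$, and we combine \eqref{eq:affine} for
$I\cup\{j\}$ with the second inequality. In both cases the value of the
vertex is less than $V+e-2e=V-e$.

An allocation that saturates $I$ and leaves the other battlefields
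empty is feasible exactly when $|I|=k$ and $a(I)=T$. Its value is then
at least $V-e$ by~\eqref{eq:affine}. This proves all assertions, except
that we must still consider optimal allocations other than vertices in
the solvable case.

Write an optimal allocation as a convex combination of vertices with
positive coefficients. All these vertices are optimal, so their $i$th
coordinates belong to $\{0,s_i\}$. Moreover, equality must hold in
Jensen's inequality for each $\ell_{s_i}$. Since
$\alpha_K(s_i)<\beta_K(s_i)$, this function is nonlinear and lies
strictly below its chord on $(0,s_i)$. Hence $x_i\in\{0,s_i\}$ for
every $i$.
\end{proof}

\begin{corollary}\label{cor:hard}
If a regular family satisfies $\log\kappa(s)\ge(\log s)^\varepsilon$ for
some $\varepsilon>0$ and all large $s$, then \eqref{eq:P} is NP-hard.
\end{corollary}

\begin{proof}
We may assume that $1/\varepsilon$ is an integer. Take $M=2^m$, where
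$m=(\lceil\log K\rceil+1)^{1/\varepsilon}+m_0$ and $m_0$ is a
sufficiently large constant. Then $\kappa(s)>K$ for all $s\ge M$. The
instance~\eqref{eq:instance} is constructed in polynomial time, and by
Theorem~\ref{thm:reduction} any optimal allocation decides the Subset
Sum instance.
\end{proof}

For a normalized family, $e=0$ and $V=R$, so the hard question is
whether the maximum equals $R$. In view of
Example~\ref{ex:normalized}, this includes \cite[Theorem~3.3]{SS}.

\subsection{An exact algorithm}

We run the dynamic program of~\cite[Theorem~3.4]{SS} only on the states
singled out by Theorem~\ref{thm:structure}.

\begin{theorem}\label{thm:algorithm}
Let the family satisfy \textup{(R1)}, and put
$\kappa=\max_i\kappa(s_i)$. Then \eqref{eq:P} can be solved with
$O(n^2\min\{R,n^2\kappa\})$ operations and $O(\min\{R,n^2\kappa\})$
auxiliary space.
\end{theorem}

\begin{proof}
Test the definition of the width for $K=1,2,\dots$ on all thresholds,
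until either $\kappa$ is found or $n^2K\ge R$. In the second case, use
the algorithm of~\cite[Theorem~3.4]{SS}, which takes $O(n^2R)$
operations and $O(R)$ auxiliary space.

In the first case, reflect and sort as in
Section~\ref{sec:structure}, and let $K=\max\{N_0,\kappa\}$. For each
$j$, list $Z_j$ in increasing order. Set $F_j(0,0)=0$ and
$F_j(0,z)=-\infty$ for $z\ne0$. For $z\in Z_j$ and $1\le i\le n$, let
\[
 F_j(i,z)=
 \begin{cases}
 \max\{F_j(i-1,z),\,F_j(i-1,z-s_i)+G(s_i)\},& i\ne j,\\
 F_j(i-1,z),& i=j,
 \end{cases}
\]
with the value $-\infty$ at all arguments outside $Z_j$. Then
$F_j(n,z)$ is the largest loss obtained by saturating battlefields
other than $j$ with total threshold $z$ and all partial sums in $Z_j$.
Every finite number
\[
 F_j(n,z)+\ell_{s_j}(R-z),\qquad z\in Z_j,\quad 0\le R-z\le s_j,
\]
is the value of a feasible integral allocation. By
Theorem~\ref{thm:structure}, the largest of them is the optimum.

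One row of $F_j$ is obtained from the previous one by merging the
sorted lists $Z_j$ and $Z_j+s_i$. This takes $O(n^2K)$ operations and
space, and there are $n^2$ rows in total. To recover the allocation,
trace the recurrence backward for the best pair $(j,z)$, recomputing
each required row from the start. This computes $O(n^2)$ further rows.
\end{proof}

\section{Classification of prescribed families}\label{sec:classification}

\subsection{The limits of tractability and of NP-hardness}

The Exponential Time Hypothesis (ETH) asserts that, for some
$\delta>0$, 3-SAT formulas with $m$ variables and clauses in total
cannot be decided in time $O(2^{\delta m})$. By the sparsification
lemma~\cite{IPZ}, this is equivalent to the usual version in terms of
the number of variables.

\begin{theorem}\label{thm:main}
For every regular family, the following statements hold.
\begin{enumerate}
\item If $\kappa(s)\le(\log s)^{O(1)}$ as $s\to\infty$, then
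\eqref{eq:P} is solvable with a number of operations polynomial in the
input length. If $\kappa$ is bounded, $O(n^4)$ operations suffice.
\item If $\log\kappa(s)/\log\log s\to\infty$, then \eqref{eq:P} has no
polynomial-time algorithm unless ETH fails.
\item If, for some $\varepsilon>0$, we have
$\log\kappa(s)\ge(\log s)^\varepsilon$ for all large $s$, then
\eqref{eq:P} is NP-hard.
\item If, for every $\varepsilon>0$, we have
$\log\kappa(s)\le(\log s)^\varepsilon$ for all large $s$, and the family
is effective, then \eqref{eq:P} is not NP-hard unless ETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~1 follows from Theorem~\ref{thm:algorithm}, and part~3 is
Corollary~\ref{cor:hard}.

For part~2, the textbook reduction turns a formula with $m$ variables
and clauses into a Subset Sum instance with $O(m)$ numbers of $O(m)$
bits. Thus $\log K=O(m)$ in Theorem~\ref{thm:reduction}. Fix a rational
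$\delta>0$ and choose $M$ with $\log\log M=\lceil\delta m\rceil$. For
large $m$, the hypothesis gives $\kappa(s)>K$ for all $s\ge M$. The
instance~\eqref{eq:instance} has length $O(m2^{\delta m})$. A
polynomial-time algorithm would therefore decide the formula in time
$2^{O(\delta m)}$, with a constant in the exponent independent of
$\delta$. This contradicts ETH.

For part~4, Theorem~\ref{thm:algorithm} solves instances of length $L$
in time $O(2^{L^\varepsilon})$ for every $\varepsilon>0$. A
polynomial-time reduction from 3-SAT would then contradict ETH.
\end{proof}

Parts~2 and~4 can hold together. In Example~\ref{ex:any}, take
$f(s)=2^{\lceil\log\log s\rceil^2}$ for large $s$. Under ETH, the
resulting problem is neither polynomially solvable nor NP-hard. A
dichotomy therefore requires some restriction on the way $\ell_s$
depends on $s$. Theorem~\ref{thm:main} also leaves aside widths that
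oscillate between the listed growth rates.

\subsection{Definable and homogeneous families}

Call a family \emph{definable} if $\ell_s(x)=\ell(s,x)$ for a function
$\ell\colon\mathbb R^2\to\mathbb R$ definable in a polynomially bounded
o-minimal expansion of the real field. By Miller~\cite{MillerPower},
the real field with all real power functions is such a structure. The
notion thus covers every family given by a formula built from real
constants, arithmetic operations, fixed real powers, maxima, and
minima.

We need two facts about a definable function $f$ of one real variable.
First, $f$ is eventually twice continuously differentiable, with
definable derivatives~\cite{vdD}. Second, either $f$ is eventually
zero, or $f(s)\sim cs^r$ as $s\to\infty$ for some real $r$ and
$c\ne0$~\cite{MillerExp}.

\begin{theorem}\label{thm:dichotomy}
Let the family be definable. If $\kappa$ is bounded, then \eqref{eq:P}
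can be solved with $O(n^4)$ operations. Otherwise, \eqref{eq:P} is
NP-hard.
\end{theorem}

\begin{proof}
Extend $G$ to real arguments by $G(s)=\ell(s,s)$. Its second derivative
is eventually zero or asymptotic to a nonzero multiple of a power.
Hence the family is regular, and $G$ is convex or concave on a
half-line.

For real $s$, let $k(s)$ be the infimum of the real numbers $K\ge1$ for
which $2K\ge s$ or \eqref{eq:width} fails. This is a definable function.
Let $s$ be a large integer. As $K$ increases in $[1,s/2)$, the interval
$[\alpha_K(s),\beta_K(s)]$ shrinks and the interval
$[\sigma_K^-(s),\sigma_K^+(s)]$ grows. A failure of~\eqref{eq:width}
therefore persists, and
\[
 k(s)\le\kappa(s)\le k(s)+1.
\]
Since $k(s)\ge1$, we have $k(s)\sim cs^r$ with $c>0$ and $r\ge0$. If
$r=0$, the width is bounded and part~1 of Theorem~\ref{thm:main}
applies. If $r>0$, the width is unbounded and part~3 applies.
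\end{proof}

When all loss functions have the same shape, the criterion becomes
explicit and definability is unnecessary.

\begin{theorem}\label{thm:homogeneous}
Let $\varphi\colon[0,1]\to[0,1]$ be continuous, convex, and
nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Let $\theta>0$
and $\ell_s(x)=s^\theta\varphi(x/s)$. If
\begin{equation}\label{eq:criterion}
 \varphi'(0+)<\theta<\varphi'(1-),
\end{equation}
where the last derivative may be infinite, then \eqref{eq:P} is
NP-hard. Otherwise, it can be solved with $O(n^4)$ operations.
\end{theorem}

\begin{proof}
The family is regular because $G(s)=s^\theta$. Put $u=K/s$. After
division by $s^{\theta-1}$, the quantities $\alpha_K(s)$, $G[s-K,s]$,
$G[s,s+K]$, and $\beta_K(s)$ become
\[
 \frac{\varphi(u)}u,\qquad \frac{1-(1-u)^\theta}u,\qquad
 \frac{(1+u)^\theta-1}u,\qquad \frac{1-\varphi(1-u)}u.
\]
Their limits as $u\to0+$ are $\varphi'(0+)$, $\theta$, $\theta$, and
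$\varphi'(1-)$. Under~\eqref{eq:criterion}, condition~\eqref{eq:width}
thus holds for all $u$ below some $u_0\in(0,1/2)$. Then
$\kappa(s)\ge u_0s$, and Corollary~\ref{cor:hard} applies.

If $\theta\ge\varphi'(1-)$, then $\theta\ge1$ and
$(1+u)^\theta-1\ge\theta u\ge1-\varphi(1-u)$. If
$\theta\le\varphi'(0+)$, then $\theta\le1$ and
$(1+u)^\theta-1\le\theta u\le\varphi(u)$. In both cases $\kappa(s)=1$
for all $s$, and Theorem~\ref{thm:algorithm} applies.
\end{proof}

\subsection{A nearly linear algorithm for normalized families}

Strictly convex normalized families have maximal width, so
Theorem~\ref{thm:algorithm} gains nothing for them. They admit a
different speedup. We compute the generating function of subset sums as
in~\cite{JW}, and remove one factor at a time as in the computation of
Banzhaf indices in~\cite{KT}. Convexity reduces the optimization to two
searches for each threshold.

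\begin{theorem}\label{thm:normalized}
Let the family be normalized, and put $N=n+R+1$. A randomized algorithm
solves \eqref{eq:P} with $O(N\log^3N)$ operations and error probability
$O(N^{-2})$.
\end{theorem}

\begin{proof}
Let $P(z)=\prod_i(1+z^{s_i})$. For a threshold $s$ of the instance, write
\[
 \frac{P(z)}{1+z^s}=\sum_{t\ge0}c_{s,t}z^t.
\]
Then $0\le c_{s,t}\le2^n$, and $c_{s,t}>0$ exactly when $t$ is a subset
sum of the thresholds with one copy of $s$ removed. The optimum is the
largest value of $t+\ell_s(R-t)$ over such pairs $(s,t)$ with
$R-s\le t\le R$. This expression is convex in $t$. For each $s$, it
therefore suffices to find the least and the greatest admissible $t$.
These two numbers are the same for all $s>R$, so we search for them
once, as if $s=R+1$.

Choose a uniformly random prime $p\in[N^6,2N^6]$ and a uniformly random
$\omega\in\mathbb F_p$. There are at most $N^2$ relevant coefficients,
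and each positive one has at most $n$ prime divisors. With probability
$1-O(N^{-2})$, none of the positive ones vanishes modulo $p$. For each of
the at most $N^3$ pairs of a value $s$ and an integer interval
$J\subseteq[0,R]$, the polynomial $\sum_{t\in J}c_{s,t}z^t$ is zero or
has at most $R$ roots in $\mathbb F_p$. Hence, with probability
$1-O(N^{-2})$, for all these pairs simultaneously,
\begin{equation}\label{eq:test}
 \sum_{t\in J}c_{s,t}\omega^t\ne0\text{ in }\mathbb F_p
 \quad\Longleftrightarrow\quad
 c_{s,t}>0\text{ for some }t\in J.
\end{equation}

Let $n_s$ be the multiplicity of the threshold $s$. Since $p>R$, we
have in $\mathbb F_p[z]/(z^{R+1})$
\[
 P(z)=\exp\Biggl(\sum_{s\le R}n_s
 \sum_{1\le k\le R/s}\frac{(-1)^{k-1}}k z^{ks}\Biggr).
\]
As in~\cite{JW}, Newton iteration with fast polynomial multiplication
gives the coefficients $P_0,\dots,P_R$ within $O(n+R\log^2N)$
operations. Tabulate $H(t)=\sum_{v\le t}P_v\omega^v$. Expanding
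$1/(1+z^s)$ gives
\[
 \sum_{v\le t}c_{s,v}\omega^v
 =\sum_{0\le k\le t/s}(-1)^k\omega^{ks}H(t-ks).
\]
One test~\eqref{eq:test} thus costs $O(1+R/s)$ operations. Binary search
finds both extreme values of $t$ with $O(\log N)$ tests. Summing over
$s\le R+1$ gives $O(N\log^2N)$ operations to find an optimal pair
$(s,t)$.

It remains to find a subset with sum $t$ among the other $n-1$
thresholds. Split them into two halves and compute both generating
functions modulo $z^{t+1}$. Since $c_{s,t}\ne0$ in $\mathbb F_p$, there
is a decomposition $t=t_1+t_2$ for which the two corresponding
coefficients are nonzero. Continue recursively with targets $t_1$ and
$t_2$. The targets on each level sum to at most $R$, so each of the
$O(\log N)$ levels costs $O(N\log^2N)$ operations.
\end{proof}

\begin{remark}
The exponent of $R$ is conditionally optimal for every strictly convex
normalized family. The reduction in~\cite[Theorem~3.3]{SS} takes $R$
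equal to the Subset Sum target $T$. Under the Strong Exponential Time
Hypothesis, Subset Sum has no algorithm with running time
$T^{1-\varepsilon}n^{O(1)}$ for any $\varepsilon>0$~\cite{ABHS}. For
randomized algorithms, one assumes the randomized form of that
hypothesis.
\end{remark}

The main cases are collected in Table~\ref{tab:summary}.

\begin{table}[htbp]
\centering
\caption{Families of convex loss functions and the complexity
of~\eqref{eq:P}.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{0.15\textwidth}p{0.40\textwidth}p{0.36\textwidth}@{}}
\hline
Family & Polynomially many operations & NP-hard\\
\hline
Regular & $\kappa(s)\le(\log s)^{O(1)}$ &
$\log\kappa(s)\ge(\log s)^\varepsilon$\\
Definable & $\kappa$ bounded & $\kappa$ unbounded\\
$s^\theta\varphi(x/s)$ &
$\theta\le\varphi'(0+)$ or $\theta\ge\varphi'(1-)$ &
$\varphi'(0+)<\theta<\varphi'(1-)$\\
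Normalized & $\ell_s$ linear for large $s$ &
$\ell_s$ nonlinear for large $s$\\
\hline
\end{tabular}
\end{table}

\section{Applications to combat models with common effectiveness}
\label{sec:applications}

Suppose now that the effectiveness coefficients $r,g>0$ of the two
armies are the same on all battlefields, which then differ only in the
size of the enemy force. The reductions in~\cite[Section~5]{SS} choose
$r$ as a function of the threshold, and this function is constant only
for symmetric models.

\subsection{The power-law family}

Consider the power-law model with effective exponents $A,B$, and put
$c=Br/(Ag)$. Its loss functions are
\[
 \ell_s(x)=c^{1/B}\left(s^{A/B}-(s^A-x^A)^{1/B}\right).
\]
They are convex exactly when $A,B\ge1$; see~\cite[Section~5.1]{SS}.

\begin{corollary}\label{cor:power}
Fix $r,g>0$ and $A,B\ge1$. If $A>1$ and $B>1$, then \eqref{eq:P} is
NP-hard. If $B=1$, it is optimal to fill the battlefields in
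nonincreasing order of their thresholds. If $A=1$, it is optimal to
fill them in nondecreasing order.
\end{corollary}

\begin{proof}
Up to a constant factor, the family has the form in
Theorem~\ref{thm:homogeneous}, with $\theta=A/B$ and
$\varphi(u)=1-(1-u^A)^{1/B}$. If $A,B>1$, then $\varphi'(0+)=0$ and
$\varphi'(1-)=\infty$, so \eqref{eq:criterion} holds.

If $B=1$, the objective is $c\sum_ix_i^A$. Filling the largest
battlefields first gives a vector that majorizes every feasible
vector, and it is optimal by Karamata's inequality. If $A=1$, we are
minimizing $\sum_i(s_i-x_i)^{1/B}$, and the same argument applies to the
vector of deficits $s_i-x_i$.
\end{proof}

The two mixed models, $(A,B)=(2,1)$ and $(1,2)$, lie on the boundary
of~\eqref{eq:criterion}, with $\theta=\varphi'(1-)$ and
$\theta=\varphi'(0+)$, respectively. Their NP-hardness in~\cite{SS} is
thus caused by the varying effectiveness.

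\subsection{A model with implicitly defined losses}

The model of~\cite[Section~5.4]{SS} interpolates between aimed and
unaimed fire by means of parameters $\mu,\nu\in(0,1)$. Let
\[
 \Phi_\eta(v)=\int_0^v\frac{u\,\mathrm du}{\eta+(1-\eta)u}.
\]
The enemy force $G(s)$ and the number $y=G(s)-\ell_s(x)$ of its
survivors are determined by
\begin{equation}\label{eq:implicit}
 \Phi_\nu(G(s))=\frac rg\Phi_\mu(s),\qquad
 \Phi_\nu(y)=\frac rg\bigl(\Phi_\mu(s)-\Phi_\mu(x)\bigr).
\end{equation}
It is shown there that $\ell_s$ is continuous, increasing, and convex.
We estimate the width directly.

\begin{corollary}
For all fixed $r,g>0$ and $\mu,\nu\in(0,1)$, problem~\eqref{eq:P} for
the family~\eqref{eq:implicit} is NP-hard.
\end{corollary}

\begin{proof}
Put $a=\mu/(1-\mu)$, $b=\nu/(1-\nu)$, and
$\lambda=r(1-\nu)/(g(1-\mu))$. Differentiating~\eqref{eq:implicit}, we get
\[
 G'(s)=\lambda\,\frac{1+b/G(s)}{1+a/s},\qquad
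 \ell_s'(x)=\lambda\,\frac{1+b/y}{1+a/x}.
\]
Since $G(s)\to\infty$, it follows that $G(s)\sim\lambda s$ and
$G'(s)=\lambda+O(1/s)$. Furthermore,
\[
 \frac{G''}{G'}=\frac a{s(s+a)}-\frac{bG'}{G(G+b)},
\]
so $s^2G''(s)\to\lambda a-b$. If $\lambda a=b$, differentiation shows
that $G(s)=\lambda s$ solves the first equation
in~\eqref{eq:implicit}. The family is therefore regular whether or not
this limit vanishes.

Let $1\le K\le\sqrt s$. Then $\sigma_K^\pm(s)=\lambda+O(1/s)$. The
functions $\Phi_\mu$ and $\Phi_\nu$ have bounded derivatives and grow
linearly at infinity. Hence $y=\Omega(s)$ at $x=K$, and $y=O(\sqrt s)$
at $x=s-K$. For large $s$, convexity now gives
\[
 \alpha_K(s)\le\ell_s'(K)\le\lambda-\Omega(s^{-1/2}),\qquad
 \beta_K(s)\ge\ell_s'(s-K)\ge\lambda+\Omega(s^{-1/2}),
\]
uniformly in $K$. Thus $\kappa(s)>\sqrt s$ for large $s$, and
Corollary~\ref{cor:hard} applies.
\end{proof}

\end{document}
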